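# Finding Overlapping Planted Cliques in Erdős–Rényi Random Graphs

Claude

*Autonomous unpublished manuscript*

### Recovery up to O(√(np)) vertices in every hereditary class with few cliques

## Abstract

We study the planted clique problem when the cliques may overlap and may have any sizes. Their union is a fixed graph $H$, and we observe $G=H\cup G(n,p)$ with $p\le 1/2$. Suppose that $H$ comes from a hereditary class whose members have polynomially many maximal cliques. We give a randomized polynomial-time algorithm which, with high probability, lists cliques of $G$ so that every clique of $H$ lies in a listed one, apart from $O(\sqrt{np})$ vertices. The constant and the exponent of the running time depend only on the class. For every other hereditary class, such a list may need exponential length. When $p\ge(\ln n)^2/n$, a clique is recovered exactly if every outside vertex has at least $C\sqrt{np}$ non-neighbors in it in $H$. These results follow from a perturbation theorem for cliques, which uses two norm bounds on the noise and needs no eigenvalue gap or bound on the rank.

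## Contents

1. Main Results and Algorithms
2. Proof of Theorems 1.1 and 1.3
3. Cases with exact recovery or missing edges
4. Limits on recovery
5. Conclusion

## 1 Main Results and Algorithms

The Erdős–Rényi graph $G(n,p)$ joins each pair of its $n$ vertices independently with probability $p$. Alon, Krivelevich and Sudakov [2] used an eigenvector to find one clique of size $C\sqrt n$ planted in $G(n,1/2)$. Sochinski [21] treated several cliques of unknown sizes at least $C\sqrt{np}$, provided that they are disjoint and their sizes are well separated. Her first two open questions ask about cliques that overlap and cliques that are incomplete.

For disjoint clusters, gaps between the sizes are no longer needed [19, 23]. The results we know for overlapping clusters make other assumptions. Abbe and Sandon [1] take a fixed number of communities with overlaps of linear size. Arora, Ge, Sachdeva and Schoenebeck [3] require community edges to form a substantial part of each neighborhood. The closest work is that of Göbel, Ruff and Schiller [15], who recover *randomly placed* overlapping cliques of size $k\gg\sqrt{n\log n}$, even against certain adversaries. Their dense model is not contained in ours. Here the placement is worst-case, the sizes are arbitrary, and no logarithm is lost.

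A *cocktail party* of order $s$ is an induced subgraph on $2s$ vertices whose non-adjacent pairs form a perfect matching. Let $\mathrm{cp}(H)$ be the largest order of a cocktail party in $H$. A cocktail party of order $s$ has $2^s$ maximal cliques, while a graph with $\mathrm{cp}(H)\le t$ has at most $n^{2t}$ [5, 20]. So a hereditary class (one closed under induced subgraphs) has polynomially many maximal cliques exactly when $\mathrm{cp}$ is bounded on it. We show that this condition, which is necessary without noise, also suffices with noise.

The *defect* $d(W)$ of a vertex set is the least number of vertices whose removal leaves a clique of $H$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

**Theorem 1.1.** *For every $t\ge1$ there is a constant $C$ with the following property. Let $H$ be a graph on $n$ vertices with $\mathrm{cp}(H)\le t$, let $p\le1/2$, and let $G=H\cup G(n,p)$, where $H$ is fixed before the random edges are drawn. Given only $G$ and $t$, Algorithm 2 outputs a list of maximal cliques of $G$ in time $n^{O_t(1)}$. With high probability:*

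1. *every clique $S$ of $H$ satisfies $|S\setminus Q|\le C\sqrt{np}$ for some listed $Q$;*
2. *every listed $Q$ has $d(Q)\le18t\ln n$.*

The *margin* of a clique $S$ of $H$ is the least number of non-neighbors that a vertex outside $S$ has in $S$. For disjoint planted cliques, the margin equals the size.

**Corollary 1.2.** *In Theorem 1.1, suppose also that $p\ge(\ln n)^2/n$. For a constant $C'=C'(t)$, the following hold with high probability. Every clique of margin at least $C'\sqrt{np}$ is itself on the list. If all maximal cliques of $H$ with at least two vertices have such a margin, a polynomial-time test selects exactly these cliques from the list.*

Section 3 applies these results to families of sets covering each vertex a bounded number of times, to chordal graphs, and to intersection graphs of boxes.

The main work is a theorem about deterministic noise. Let $F$ be the adjacency matrix of the complement of $H$, and let $\|\cdot\|$ denote the spectral norm.

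**Theorem 1.3.** *Fix $t\ge1$ and $\varepsilon>0$, and let $\mathrm{cp}(H)\le t$. Suppose we are given an integer $1\le\Delta\le n$ and a symmetric matrix $B=F+E$ such that*

$$\|E\|\le\Delta,\qquad\text{and every }\Delta\times\Delta\text{ submatrix of }E\text{ has norm at most }n^{-\varepsilon}\Delta.\tag{1}$$

*Then Algorithm 1 runs in time $n^{O_{t,\varepsilon}(1)}$ and outputs sets of defect at most $32t\Delta$. With high probability over its own randomness, every clique $S$ of $H$ satisfies $|S\setminus Q|=O_{t,\varepsilon}(\Delta)$ for some output $Q$.*

In particular, for arbitrary symmetric noise with $\|E\|\le\lambda$, where $0<\lambda\le n^{1-\varepsilon}$, we may take $\Delta=\lceil n^\varepsilon\lambda\rceil$.

---

**Algorithm 1** Finding cliques from a perturbed matrix

**Require:** $t,\varepsilon,B,\Delta$.

1. Compute a list $\mathcal A$ covering most of every clique of size at most $\kappa\Delta$, for a large constant $\kappa$ (Proposition 2.8). Its members come from intersections of boundedly many sets called containers. To build containers for a measure on the vertices:
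   - split off near-cliques of large measure (Section 2.5);
   - estimate the neighborhoods within their union (Section 2.6);
   - extend cliques of a random sample to the other vertices (Section 2.7).
2. Set $\mathcal L_0=\{\emptyset\}$.
3. For $i=0,\dots,n-1$, merge $A\cap A'$ with $Q$ for all $A,A'\in\mathcal A$ and $Q\in\mathcal L_i$ (Lemma 2.9). Filter the results (Lemma 2.2) and prune them (Lemma 2.10) to obtain $\mathcal L_{i+1}$.
4. **Output:** $\mathcal L_0\cup\dots\cup\mathcal L_n$.

---

**Algorithm 2** Finding overlapping cliques within a random graph

**Require:** $G$ and $t$.

1. If $G$ has at most $n^{24t}$ maximal cliques, output them and stop.
2. For each multiple $p'$ of $1/n$ in $[0,1/2]$, set $B_{uv}=1/(1-p')$ when $u\ne v$ are non-adjacent in $G$, and $B_{uv}=0$ otherwise.
3. Run Algorithm 1 on each such $B$ and each $\Delta\le n$, with $\varepsilon=1/10$. Abandon runs that fail or exceed its time bound.
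4. From each resulting set, delete the endpoints of a maximal matching of non-edges of $G$. Extend what remains to a maximal clique of $G$.
5. **Output:** these cliques.

---

## 2 Proof of Theorems 1.1 and 1.3

We first verify (1) for the random graph. Sections 2.2–2.10 then analyze Algorithm 1 under the hypotheses of Theorem 1.3, and Section 2.11 finishes Theorem 1.1.

We assume throughout that $n$ is large. We describe eigenvector computations and convex programs as exact; solving them to exponentially small error changes only constants. We use the fact that maximal cliques can be listed with polynomial delay [22].

### 2.1 Converting the graph to a matrix

Let $A_G$ be the adjacency matrix of any random graph with independent edges. If all edge probabilities are at most $q$ and $nq\ge\ln n$, then with high probability [17, Theorem 5.2]

$$\|A_G-\mathbb EA_G\|=O(\sqrt{nq}).\tag{2}$$

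Edges of probability one may be ignored here, because they contribute nothing to the centered matrix.

For unit vectors $x,y$, Hoeffding's inequality bounds the probability that $|x^T(A_G-\mathbb EA_G)y|>z$ by $2e^{-z^2}$. Take a union bound over at most $n^{2\Delta}$ pairs of supports of size $\Delta$, and over $1/4$-nets of size $9^\Delta$ on each support. With high probability,

$$\text{every }\Delta\times\Delta\text{ submatrix of }A_G-\mathbb EA_G\text{ has norm }O(\sqrt{\Delta\ln n}).\tag{3}$$

Now suppose that $p\ge n^{-1/2}$ in Theorem 1.1. If $p'=p$, then $B-F=-(A_G-\mathbb EA_G)/(1-p)$. Rounding $p$ down to a multiple of $1/n$ changes $B$ by at most $4$ in norm. Hence (1) holds with high probability in one of the runs, with $\varepsilon=1/10$ and $n^{1/4}\le\Delta=O(\sqrt{np})$.

### 2.2 Examining the structure of the planted graph

Until Section 2.11, adjacency refers to $H$, and every vertex counts as adjacent to itself. Write $V$ for the vertex set, $N(v)=\{u:F_{uv}=0\}$, and $N(R)=\bigcap_{v\in R}N(v)$. Let $\Gamma_D(A)$ be the set of vertices with at most $D$ non-neighbors in $A$.

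A *measure* is a probability vector $\mu$ on $V$. Those constructed by the algorithm have a common denominator at most $2n^2$. Let $\omega_\mu(W)$ be the largest measure of a clique in $W$, and put

$$d_\mu(W)=\mu(W)-\omega_\mu(W),\qquad F_\mu(W)=\sum_{u,v\in W}\mu_u\mu_vF_{uv}.$$

We use the second notation for other matrices too. Let $\|M\|_{\nu,\mu}$ be the norm of the matrix $(\sqrt{\nu_u\mu_v}\,M_{uv})$, and let $M[W]$ be the principal submatrix on $W$.

**Lemma 2.1.**

(a) *If $A$ and $Q$ are cliques, there is $R\subseteq A$ with $|R|\le t$ and $N(R)\cap Q=N(A)\cap Q$. We call $R$ a basis of $A$ over $Q$.*

(b) *The endpoints of $\ell$ disjoint non-adjacent pairs span at least $\ell^2/(2t)$ non-adjacent pairs.*

(c) *We have $d(W)\le4t\|F[W]\|$, $\ d_\mu(W)\le4t\|F[W]\|_{\mu,\mu}$, and $d_\mu(W)^2\le4tF_\mu(W)$.*

(d) *The probability that $t+1$ independent draws from $\mu$ lie in $W$ and are pairwise adjacent is $O_t(\omega_\mu(W)^{2^{-t}})$.*

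Part (d) is a weighted form of a theorem of Holmsen [16].

**Proof.** (a) Take a minimal $R\subseteq A$ with $N(R)\cap Q=N(A)\cap Q$. Each $v\in R$ has a non-neighbor in $Q$ that is adjacent to the rest of $R$. These pairs form a cocktail party of order $|R|$.

(b) Join two of the pairs if there is a non-edge between them. This auxiliary graph has independence number at most $t$, so by Turán's theorem it has at least $\ell^2/(2t)-\ell/2$ edges. Add the $\ell$ pairs themselves.

(c) Take a maximal family of $\ell$ disjoint non-adjacent pairs in $W$, so that $d(W)\le2\ell$. The indicator $y$ of their endpoints has $y^TFy\ge\ell^2/t$ and $\|y\|^2=2\ell$. This proves the unweighted inequalities. For the weighted ones, replace each $v$ by a clique of copies, of size proportional to $\mu_v$. No cocktail party contains two copies of one vertex, so $\mathrm{cp}$ does not increase.

(d) Let $\varphi_j(W)$ be the corresponding probability for $j$ draws, and let $\omega=\omega_\mu(W)$. We show by induction that $\mathrm{cp}(H[W])\le j$ implies $\varphi_{j+1}(W)=O_t(\omega^{2^{-j}})$. For $j=0$, the set $W$ is a clique.

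For $j\ge1$, part (c) gives $\mu(W\cap N(R))\le\omega+\sqrt{4tF_\mu(W\cap N(R))}$. Sum over the pairwise adjacent tuples $R\in W^j$ with weights $\mu^j(R)$. By Cauchy–Schwarz,

$$\varphi_{j+1}(W)\le\omega+\Big(4t\sum_{u,v\in W}\mu_u\mu_vF_{uv}\,\varphi_j\big(W\cap N(u)\cap N(v)\big)\Big)^{1/2}.$$

When $F_{uv}=1$, the set $W\cap N(u)\cap N(v)$ has no cocktail party of order $j$, so the induction hypothesis applies. ∎

Put $\eta=n^{-\varepsilon}$ and $\theta=32t\Delta$. Call a measure *smooth* if all its entries are at most $1/\Delta$. Smooth measures are mixtures of uniform measures on sets of size $\Delta$, and $\|E\|_{\nu,\mu}^2$ is convex in each measure separately. Thus (1) gives

$$\|E\|_{\nu,\mu}\le\eta\quad\text{for all smooth }\nu,\mu.\tag{4}$$

### 2.3 Using an eigenvector to filter a set

The next procedure adapts the filtering method of robust statistics [11].

**Lemma 2.2.** *Given $W$, we can do each of the following in polynomial time.*

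(a) *Given positive costs $c_v$, find $W'\subseteq W$ with $d(W')\le\theta$ such that $c(W\setminus W')\le32c(T)$ whenever $W\setminus T$ is a clique.*

(b) *Given a smooth $\mu$ that is positive on $W$, find $W'\subseteq W$ with $d_\mu(W')\le32t\eta$ and $\mu(W\setminus W')\le32d_\mu(W)$.*

**Proof.** For (a), let $M=F[W]$, $\tilde M=B[W]$ and $\lambda=\Delta$. For (b), multiply the entries of both by $\sqrt{\mu_u\mu_v}$, and let $\lambda=\eta$ and $c=\mu$. In both cases $\|\tilde M-M\|\le\lambda$.

Start with weights $w_v=1$, and let a subscript $w$ denote multiplication of entries by $\sqrt{w_uw_v}$. While $\|\tilde M_w\|>3\lambda$, take a unit eigenvector $y$ of $\tilde M_w$ whose eigenvalue has largest absolute value. Decrease each $w_v$ by $zy_v^2/c_v$, with $z$ as large as nonnegativity permits. Since $y$ vanishes where $w$ does, each step creates a new zero weight.

At each step, $|y^TM_wy|\ge\|\tilde M_w\|-\lambda\ge\|M_w\|/2>0$. The matrix $M$ vanishes on $(W\setminus T)^2$, so also $|y^TM_wy|\le2\|y_T\|\,\|M_w\|$. Hence $\|y_T\|^2\ge1/16$. At least a sixteenth of the cost removed therefore comes from $T$, and $\sum c_v(1-w_v)\le16c(T)$.

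At the end, let $W'=\{v:w_v\ge1/2\}$. The cost bound follows. Also $\|M[W']\|\le2\|M_w\|\le8\lambda$, so Lemma 2.1(c) bounds the defect. ∎

Unless stated otherwise, *filtering* means part (a) with unit costs.

### 2.4 Trapping rare tuples in small sets

Suppose that a known family of tuples contains few cliques. We show that any clique rich in these tuples has many vertices in a small set that we can compute. The second half of the argument is in the spirit of the container method [6].

**Lemma 2.3.** *Let $r\ge2$ be constant. We are given a smooth $\mu$, a measure $\pi$, and a family $\mathcal T\subseteq V^r$. Let $\beta$ be the (unknown) $\pi^r$-measure of the pairwise adjacent tuples in $\mathcal T$.*

(a) *In polynomial time we can find sets $Y(R)$, indexed by tuples of length less than $r$, with $\pi(Y(R))\le(2\beta)^{1/r}$ and*

$$\nu^r(\mathcal T)\le r^2h+\sum_{j=0}^{r-1}\mathbb E_{R\sim\nu^j}\,\nu(Y(R)).\tag{5}$$

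*This holds for every clique $X$, both when $\nu$ is uniform on $X$ and $h=2\Delta/|X|$, and when $\nu=\mu(\cdot\mid X)$ and $h=2\eta/\mu(X)$.*

(b) *Let $\delta>0$ be constant and $k\ge4r^2\Delta/\delta$. In polynomial time we can list sets $Y$ with $\pi(Y)\le(2r/\delta)(2\beta)^{1/r}$ such that every clique $X$ with $|X|\le k$ has $|\mathcal T\cap(X\setminus Y)^r|\le\delta k^r$ for some listed $Y$.*

**Proof.** (a) Let $\mathcal B$ be the convex set of symmetric matrices $\hat F$ with entries in $[0,1]$, zero diagonal, $\|\hat F-B\|\le\Delta$ and $\|\hat F-B\|_{\mu,\mu}\le\eta$. It contains $F$. Choose $\hat F\in\mathcal B$ minimizing the convex function

$$\sum_{R=(v_1,\dots,v_r)\in\mathcal T}\pi^r(R)\max\Big(0,\,1-\sum_{i<j}\hat F_{v_iv_j}\Big).$$

The value at $F$ is $\beta$. So the family $\mathcal K$ of tuples in $\mathcal T$ with $\sum_{i<j}\hat F_{v_iv_j}<1/2$ has $\pi^r(\mathcal K)\le2\beta$. Since $F[X]=0$, the norm constraints give $\nu^T\hat F\nu\le h$. Markov's inequality gives $\nu^r(\mathcal T\setminus\mathcal K)\le r^2h$.

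Put $\zeta=\pi^r(\mathcal K)^{1/r}$. Call a tuple of length $j<r$ *heavy* if its completions to $\mathcal K$ have $\pi^{r-j}$-measure greater than $\zeta^{r-j}$. Call a tuple of length $r$ heavy if it lies in $\mathcal K$. For heavy $R$ let $Y(R)=\emptyset$, and otherwise let $Y(R)=\{v:(R,v)\text{ is heavy}\}$. Then $\pi(Y(R))\le\zeta$.

The empty tuple is not heavy. So every tuple of $\mathcal K$ has an index $j$ with $v_{j+1}\in Y(v_1,\dots,v_j)$, which proves (5).

(b) If a clique $X'$ with $|X'|\le k$ contains more than $\delta k^r$ tuples of $\mathcal T$, then (5) gives an $R$ with

$$|X'\cap Y(R)|\ge(\delta k-2r^2\Delta)/r\ge\delta k/(2r).$$

Remove this set and repeat. It therefore suffices to list all unions of at most $2r/\delta$ sets $Y(R)$. ∎

### 2.5 Finding the heavy cliques

In Sections 2.5–2.7 we fix a smooth measure $\mu$. Define parameters so that each term of

$$\gamma,\quad 1/s_0,\quad 1/s_1,\quad \xi,\quad 1/s_2,\quad \eta$$

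is the $20t^2$-th power of the one before, and round the $s_i$ to integers. All of these are powers of $n$ with exponents depending only on $t$ and $\varepsilon$. Put $a=2^{-t-1}/(t+1)$.

**Lemma 2.4.** *Given $W$ with $\omega_\mu(W)\ge\gamma$, we can find in polynomial time, with probability at least $1-e^{-n}$, a set $Q\subseteq W$ with $\mu(Q)\ge\gamma^2$ and $d_\mu(Q)\le32t\eta$.*

**Proof.** Discard vertices of measure zero. We first shrink $W$ until a clique fills a constant fraction of it.

Let $r=t+1$, $\pi=\mu(\cdot\mid W)$ and $w=\omega_\pi(W)$. Apply Lemma 2.3(a) with $\mathcal T=V^r$. By Lemma 2.1(d), $\pi(Y(R))=O(w^{2a})$. Choose $j\in\{0,\dots,r-1\}$ uniformly, draw $R\sim\pi^j$, and replace $W$ by $W\cap Y(R)$.

Let $X$ be a heaviest clique of the old set, and let $\nu=\mu(\cdot\mid X)$. As long as $\mu(X)\ge\gamma^2$, the sum in (5) is at least $1/2$. If $R$ were drawn from $\nu^j$, we would therefore have $\nu(Y(R))\ge1/(4r)$ with probability at least $1/(4r)$. Call this event a success. Since $\pi\ge w\nu$ entrywise, its actual probability is at least $w^{r-1}/(4r)$.

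Choose a small constant $w_*>0$. For $w\le w_*$, a success has probability at least $w^r$, raises $w$ to at least $w^{1-a}$, and lowers $\omega_\mu(W)$ by a factor of at most $4r$. Initially $w\ge\gamma$. So with probability at least $\prod_{i\ge0}\gamma^{r(1-a)^i}=\gamma^{r/a}$, within $O(\ln\ln n)$ steps we reach a set with

$$w\ge w_*,\qquad\omega_\mu(W)\ge\gamma/(\ln n)^{O(1)}.$$

In particular, $\mu(X)\ge\gamma^2$ along the way.

For such a set, take any $\hat F\in\mathcal B$. For all $Y\subseteq W$ we have $|\hat F_\pi(Y)-F_\pi(Y)|\le2\eta/\mu(W)=o(1)$. Put $\Lambda=8t(128/w_*)^2$, and maximize $\pi(Y)-\Lambda\hat F_\pi(Y)$ to within $w_*/4$.

This takes polynomial time by a theorem of Arora, Karger and Karpinski [4]. It states that a quadratic polynomial in $q$ Boolean variables, with coefficients $O(q^{2-i})$ in degree $i$, can be maximized in polynomial time to within any fixed positive multiple of $q^2$. We apply it after replacing vertices by copies in proportion to $\pi$. As $\hat F$ has zero diagonal, the objective is linear in the number of chosen copies of each vertex, so we may choose all or none without loss.

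The resulting $Y$ has value at least $w_*/2$. Thus $\pi(Y)\ge w_*/2$ and $F_\pi(Y)\le2/\Lambda$, and Lemma 2.1(c) gives $d_\pi(Y)\le\pi(Y)/64$. Lemma 2.2(b) retains half the measure of $Y$ and produces the required $Q$.

The algorithm does not know $w$. It tries this last stage on every set it meets, and accepts any result of measure at least $\gamma^2$. Repeat the whole process $\lceil n\gamma^{-r/a}\rceil$ times. ∎

Remove such sets until the procedure finds no more. Except with exponentially small probability, we obtain a partition

$$V=U_0\cup Q_1\cup\dots\cup Q_m,\qquad m\le\gamma^{-2},\qquad\omega_\mu(U_0)<\gamma.$$

A similar partition, for graphs with few induced four-cycles, is used in [14].

Write $U=\bigcup_iQ_i$. For the analysis, fix a heaviest clique $Q_i^0\subseteq Q_i$, and let $J=\bigcup_i(Q_i\setminus Q_i^0)$. Then $\mu(J)\le32t\eta m=o(\xi^2)$.

### 2.6 Estimating the neighborhoods

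A *sample of size $s$* is obtained by making $s$ independent draws from $\mu$ and keeping those in $U$. Given a sample $Z$ and $x\in Q_i^0$, put

$$P_{x,j}=Q_i^0\cap N\big(Z\cap Q_j^0\cap N(x)\big).$$

This set contains $x$. By Lemma 2.1(a), it equals $Q_i^0\cap N(R)$ for some $R\subseteq Z\cap N(x)$ with $|R|\le t$. Say that $Z$ *explains* $(v,x)\in Q_j^0\times Q_i^0$ if $P_{x,j}\subseteq N(v)$. Explained pairs are adjacent. The sampling argument of [9, 13] gives an approximate converse.

**Lemma 2.5.** *For a sample of size $s$, the adjacent but unexplained pairs in $(U\setminus J)^2$ have expected $\mu^2$-measure at most $tm/s$.*

**Proof.** Fix $x\in Q_i^0$ and $j$, and regard $v$ as one more draw. The draws in $Q_j^0\cap N(x)$ have a basis over $Q_i^0$ consisting of at most $t$ draws. For any other draw in that set, the remaining $s$ draws explain its pair with $x$. By symmetry, $v$ lies in $Q_j^0\cap N(x)$ and is unexplained with probability at most $t/(s+1)$. Sum over $j$. ∎

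It follows that $H[U]$ is close to a matrix of small rank, so we can estimate its rows by projection, as in [18].

**Lemma 2.6.** *In polynomial time we can compute sets $\hat N(v)\subseteq U$ for $v\in U$, and a set $Y_1$ with $\mu(Y_1)\le\xi$, with the following property. Call $v\in U$ accurate if $\mu\big(\hat N(v)\,\triangle\,(N(v)\cap U)\big)\le2\xi$. The inaccurate vertices have measure at most $2\xi$, and fewer than $\Delta$ of them lie outside $Y_1$.*

**Proof.** On $U\times U$, put $\Sigma_{vx}=1-2F_{vx}$ and $\tilde\Sigma_{vx}=1-2B_{vx}$, and let $\Xi=\tilde\Sigma-\Sigma$. In this proof, $|\cdot|$ is the $L^2(\mu)$ norm on rows and the $L^2(\mu^2)$ norm on matrices.

By Lemma 2.5, some sample of size $s_2$ leaves measure at most $tm/s_2$ unexplained. Let $L_0$ equal $1$ on its explained pairs and $-1$ elsewhere. There are at most $(s_2+1)^t$ sets $P_{x,j}$ for each pair $i,j$. So $L_0$ has rank at most $\rho=m^2(s_2+1)^t+1$, and $|L_0-\Sigma|^2\le4(tm/s_2+2\mu(J))=o(\xi^2)$.

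Compute a best approximation $L$ to $\tilde\Sigma$ of rank at most $\rho$. Expanding $|L-\tilde\Sigma|^2\le|L_0-\tilde\Sigma|^2$ and using (4),

$$|L-\Sigma|^2-|L_0-\Sigma|^2\le2\langle\Xi,L-L_0\rangle\le4\eta\sqrt{2\rho}\,\big(|L-\Sigma|+|L_0-\Sigma|\big).$$

Hence $|L-\Sigma|\le|L_0-\Sigma|+4\eta\sqrt{2\rho}\le\xi/2$.

Let $\Pi$ be the orthogonal projection onto the row space of $L$, and define

$$g_v=\Pi\tilde\Sigma_v,\qquad\hat N(v)=\{x:g_v(x)>0\},\qquad Y_1=\{v\in U:\mu(U)-|g_v|^2>\xi\}.$$

Applying (4) to an orthonormal basis of that space gives $\sum_v\nu_v|\Pi\Xi_v|^2\le4\eta^2\rho=o(\xi^3)$ for every smooth $\nu$. Call $v$ *noisy* if $|\Pi\Xi_v|>\xi/10$. The noisy vertices have measure at most $\xi/2$ under every smooth measure. In particular, there are fewer than $\Delta$ of them.

Put $e_v=|\Sigma_v-\Pi\Sigma_v|^2=\mu(U)-|\Pi\Sigma_v|^2$, so that $\sum_v\mu_ve_v\le|L-\Sigma|^2\le\xi^2/4$. If $v$ is not noisy, then $e_v$ is within $\xi/2$ of $\mu(U)-|g_v|^2$.

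Such a vertex in $Y_1$ has $e_v>\xi/2$, so $\mu(Y_1)\le\xi$ by Markov's inequality. Such a vertex outside $Y_1$ has $|\Sigma_v-g_v|^2=e_v+|\Pi\Xi_v|^2\le2\xi$. Each misclassified $x$ contributes at least $\mu_x$ to this quantity, so the vertex is accurate. ∎

Write $\hat N(R)=U\cap\bigcap_{v\in R}\hat N(v)$.

### 2.7 Building containers

This is the central step. The target clique $X$ may have negligible measure, so a sample will usually miss it. Instead we place most vertices of $X$ in computable sets whose other members are nearly complete to $X$, and let the sample see those sets.

**Proposition 2.7.** *There is $c=c(t,\varepsilon)>0$ such that the following holds for every fixed $\delta>0$ and every sufficiently large constant $\kappa$. Put $k=\kappa\Delta$. Given a smooth $\mu$, we can compute in polynomial time a list of sets, called containers, such that every clique $X$ with $|X|\le k$ has a container $W$ with*

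$$|X\setminus W|\le\delta k,\qquad d_\mu(W)\le n^{-c}.$$

*The failure probability is exponentially small in $n$.*

**Proof.** Compute the partition of Section 2.5 and the estimates of Lemma 2.6. Put $\alpha=\delta/(t+4)$, and assume $\Delta\le\alpha k$. We describe a trial that succeeds for a fixed $X$ with probability $1-o(1)$. Combining $2n$ independent trials then handles all of the at most $2^n$ cliques.

**Removing exceptional vertices.** Draw a sample $Z_0$ of size $s_0$. A *cell* is a set $Q_i\cap\hat N(R)$ with $R\subseteq Z_0$ and $|R|\le t^2$. It is *basic* if we can take $|R|\le t$. The number of cells is at most $m_1=m(s_0+1)^{t^2}$.

Call $(v,x)\in U^2$ *safe* if some basic cell $P$ satisfies

$$x\in P,\qquad\mu(P\setminus\hat N(v))\le(2t+3)\xi.$$

The algorithm can test this condition.

Draw $v,x$ independently from $\mu$. Except with probability $O(s_0\xi)$, no point of $Z_0\cup\{v,x\}$ is inaccurate or in $J$, and no $z\in Z_0$ has $x\in(N(z)\cap U)\setminus\hat N(z)$. In that case, a pair explained through $P_{x,j}=Q_i^0\cap N(R)$ is safe, with $P=Q_i\cap\hat N(R)$. By Lemma 2.5, the adjacent unsafe pairs have expected measure at most $tm/s_0+O(s_0\xi)=o(\gamma)$. We may therefore assume that their measure is at most $\gamma$.

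Apply Lemma 2.3(b) with $\pi=\mu$, once to $U_0^{t+1}$ (using Lemma 2.1(d)) and once to the unsafe pairs. The lists contain sets $Y_0,Y_2$ of measure $O(\gamma^{2a})$ such that $X\setminus Y_0$ has at most $\alpha k$ vertices in $U_0$, and $X\setminus Y_2$ contains at most $\alpha^2k^2$ unsafe pairs. The algorithm tries all choices of $Y_0,Y_2$.

Put $Y=Y_0\cup Y_1\cup Y_2$. Let $X_1$ consist of the accurate vertices of $(X\cap U)\setminus Y$. Let $X_2$ consist of those $x\in X_1$ for which $(v,x)$ is unsafe for at most $\alpha k$ vertices $v\in X_1$. Then

$$|X\setminus(Y\cup X_2)|\le3\alpha k.\tag{6}$$

**Placing vertices in cells.** Let $\Gamma=\Gamma_{\alpha k}(X_1)$. We claim that each $x\in X_2$ lies in a cell $C_x$ with $\mu(C_x\setminus\Gamma)=O(\xi)$.

Suppose $x\in Q_i$. Let $A=\{v\in X_1:(v,x)\text{ is safe}\}$, and take a basis $R$ of $A$ over $Q_i^0$. Then $Q_i^0\cap N(R)\subseteq N(A)\subseteq\Gamma$. For each $v\in R$, choose a basic cell $P_v$ witnessing that $(v,x)$ is safe. The cell $C_x=Q_i\cap\bigcap_{v\in R}P_v$ contains $x$. Since the vertices of $R$ are accurate, all but measure $O(\xi)$ of it lies in $Q_i^0\cap N(R)$. This proves the claim.

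**Drawing a second sample.** Draw an independent sample $Z$ of size $s_1$. Join distinct $z,z'\in Z$ when each lies in the estimated neighborhood of the other. Call $x\in U$ *misread* if $\hat N(x)\cap Z\ne N(x)\cap Z$. With probability $1-o(1)$:

1. The graph on $Z$ equals $H[Z]$, and $Z$ avoids $J$ and every $C_x\setminus\Gamma$.
2. The misread vertices have measure at most $\gamma$ and include at most $\alpha k$ vertices of $X_1$.
3. Let $T=C\cap N(R)$ and $T'=C'\cap N(R')$, where $C,C'$ are cells and $R,R'\subseteq Z$ have size at most $t$. If $(T\cup T')\cap Z$ is a clique, the non-adjacent pairs in $T\times T'$ have measure at most $s_1^{-1/2}$.

Indeed, item 1 fails with probability $O((s_1^2+s_1m_1)\xi)$. An accurate vertex is misread with probability at most $2s_1\xi$, which gives item 2 by Markov's inequality. For item 3, condition on the draws forming $R$ and $R'$, and pair up the others. The failure probability is at most

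$$m_1^2(s_1+1)^{2t}\big(1-s_1^{-1/2}\big)^{\lfloor s_1/2\rfloor-t}=o(1).$$

**Defining the containers.** List the maximal cliques $M$ of the graph on $Z$, abandoning the trial if there are more than $n^{2t}$. For each $M$, and each $R\subseteq U$ with $|R|\le t$, put $K=M\cap\hat N(R)$. Call a cell $C$ *closed for $K$* if $C\cap Z\cap N(K)\subseteq K$. This is tested in the graph on $Z$. Output $W=Y\cup W_K$, where

$$W_K=\{x\in U:\ K\subseteq\hat N(x),\text{ and }x\text{ lies in a cell closed for }K\}.$$

**Bounding the defect.** For each closed cell $C\subseteq Q_i$, take a basis $R_C$ of $K$ over $Q_i^0$, and put $T_C=C\cap N(R_C)$. Every vertex of $W_K$ that is not misread lies in some $T_C$. Since $Z$ avoids $J$, we have $T_C\cap Z=C\cap Z\cap N(K)\subseteq K$. Item 3 gives

$$F_\mu\Big(\bigcup_CT_C\Big)\le m_1^2s_1^{-1/2}\le\gamma^2.$$

By Lemma 2.1(c) and item 2, $d_\mu(W)\le\mu(Y)+O(\gamma)\le\gamma^a$. Define $c$ by $n^{-c}=\gamma^a$. It does not depend on $\delta$.

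**Covering $X$.** Let $K_0$ be a maximal clique of $H[Z\cap\Gamma]$, and extend it to a maximal clique $M$ of $H[Z]$. A basis of $K_0$ over $X_1$ shows that $|X_1\setminus N(K_0)|\le t\alpha k$. Let $X_3$ consist of the vertices of $X_2\cap N(K_0)$ that are not misread.

Take $R$ to be a basis of $X_3$ over $M$. For this choice, $K=M\cap N(X_3)\supseteq K_0$. Every $x\in X_3$ has $K\subseteq\hat N(x)$, and its cell is closed because

$$C_x\cap Z\cap N(K)\subseteq\Gamma\cap Z\cap N(K_0)=K_0\subseteq K.$$

So $X_3\subseteq W_K$. Together with (6), this gives $|X\setminus W|\le(t+4)\alpha k=\delta k$. ∎

### 2.8 Covering the small cliques

A container is close to a clique only as judged by its own measure. We now move the measure onto the remaining non-edges.

**Proposition 2.8.** *Fix $\delta>0$ and a sufficiently large constant $\kappa$, and put $k=\kappa\Delta$. In polynomial time we can compute a list $\mathcal A$ of sets of defect at most $\theta$ such that, with high probability, every clique $X$ with $|X|\le k$ has $|X\setminus A|\le\delta k$ for some $A\in\mathcal A$.*

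**Proof.** We build a binary tree whose nodes are pairs $(I,I')$ of vertex sets, with root $(V,V)$. A node is a leaf if one of its sets has fewer than $\Delta$ vertices.

At any other node, let $\mu$ be the average of the uniform measures on $I$ and $I'$. It is smooth. Choose a container $W$ for $\mu$, and filter $W\cap(I\cup I')$ with costs $\mu$. Let $T$ be the set removed, and reject the choice if $\mu(T)>32n^{-c}$. The children are $(I\cap T,I')$ and $(I,I'\cap T)$.

Passing to a child multiplies $|I||I'|$ by at most $64n^{-c}\le n^{-c/2}$. So the tree has at most $b=2^{4/c+2}$ nodes. We use Proposition 2.7 with $\delta/(2b)$ in place of $\delta$, and enumerate the polynomially many ways to choose the containers.

For each completed tree, let $A^*$ be the intersection of its containers. Follow a non-adjacent pair $u,v\in A^*$ down from the root, keeping $u\in I$ and $v\in I'$. It either reaches a leaf or lies within the filtered set of some node. Each node's pairs are met by at most $\theta$ vertices, so $d(A^*)\le b\theta$. Filter $A^*$ and put the result in $\mathcal A$.

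For a given $X$, choose at each node the container promised for $X$. None of these choices is rejected. The number of vertices of $X$ lost is at most $\delta k/2+32b\theta\le\delta k$. ∎

### 2.9 Merging and pruning

To pass from small cliques to all cliques, we need two operations whose errors do not grow with the sizes of the sets.

**Lemma 2.9 (merging).** *There is $C_0=C_0(t,\varepsilon)\ge1$ with the following property. Given $D\ge\theta$ and sets $A,Q$ of defect at most $D$, we can compute in polynomial time a set $P$ with*

$$A\subseteq P\subseteq A\cup Q,\qquad d(P)\le C_0D,\qquad|(Q\cap\Gamma_D(A))\setminus P|\le C_0D.$$

**Proof.** Put $C_1=32(t+3)$, $A_0=A$ and $Q_0=Q\setminus A$. While $|A_j|>2C_1D$, perform the following round.

By (4), fewer than $\Delta$ vertices $v$ have $|(E\mathbf 1_{A_j})_v|>\eta|A_j|$. Define

$$Q^*=\{v\in Q_j:(B\mathbf 1_{A_j})_v\le D+\eta|A_j|\},\qquad D_j=D+2\eta|A_j|.$$

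Then $Q^*$ misses at most $\Delta$ vertices of $Q_j\cap\Gamma_D(A)$, and all but $\Delta$ of its vertices lie in $\Gamma_{D_j}(A_j)$.

Deleting at most $2D$ vertices from $Q^*$ leaves a clique within $\Gamma_{D_j}(A_j)$. Deleting at most $D$ vertices from $A_j$ leaves another clique. By Lemma 2.1(a), deleting at most $tD_j$ more from $A_j$ makes their union a clique.

Filter $A_j\cup Q^*$ with cost $1$ on $Q^*$ and cost $D/D_j$ on $A_j$. The deletions above cost at most $(t+3)D$, so the removed set $T$ costs at most $C_1D$. Put $A_{j+1}=A_j\cap T$ and $Q_{j+1}=Q^*\setminus T$. Then

$$|Q^*\setminus Q_{j+1}|\le C_1D,\qquad|A_{j+1}|\le C_1D_j\le\max(2C_1D,\,4C_1\eta|A_j|).$$

The process ends after $\ell\le2/\varepsilon+1$ rounds. Let $P=A\cup Q_\ell$. It misses at most $\ell(\Delta+C_1D)$ vertices of $Q\cap\Gamma_D(A)$. A non-edge between $A$ and $Q_\ell$ either meets $A_\ell$ or lies in the filtered set of some round. Hence $d(P)\le2D+2C_1D+\ell\theta$. ∎

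**Lemma 2.10 (pruning).** *Given a list $\mathcal L$ of sets of defect at most $\theta$, we can compute at most $n^{4t}$ sets of defect at most $\theta$ such that each member of $\mathcal L$ lies in one of them, apart from $O_{t,\varepsilon}(\Delta)$ vertices. The time is polynomial in $n$ and $|\mathcal L|$.*

**Proof.** Let $\hat d(W)$ be the number of vertices removed by filtering $W$. Then $\hat d\le32d$ and $d\le\hat d+\theta$. Put $D=65\theta$ and $D'=(65C_0+1)D$.

We first enlarge each $A\in\mathcal L$. Start with $P=A$, and look for $Q\in\mathcal L$ with

$$\hat d(A\cup Q)\le64\theta,\qquad\hat d(P\cup Q)\le64C_0D,\qquad|Q\setminus P|>D'.\tag{7}$$

If there is one, filter $P\cup Q$, merge $A$ with the result using parameter $D$, and call this the new $P$. We always have $A\subseteq P$ and $d(P)\le C_0D$.

The first condition in (7) gives $d(A\cup Q)\le D$, so all but $D$ vertices of $Q$ lie in $\Gamma_D(A)$. Each step thus increases $|P\cap\Gamma_D(A)|$ by more than $D'-D-64C_0D-C_0D=0$. The process stops within $n$ steps, at a set $P(A)$.

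Now scan $\mathcal L$, and select $A$ unless an earlier selected $A''$ has $|A\setminus P(A'')|\le D'$. Label each selected $A$ by a pair $(M,M')$ of maximal cliques of $H$ with $|A\setminus M|\le\theta$ and $|P(A)\setminus M'|\le C_0D$.

Suppose that $A$ and a later selected $A'$ have the same label. Then $d(A\cup A')\le2\theta$ and $d(P(A)\cup A')\le2C_0D$, while $|A'\setminus P(A)|>D'$. So $Q=A'$ satisfies (7) for $P=P(A)$, a contradiction.

At most $n^{4t}$ sets are therefore selected. Filter their enlargements and output them. Each member of $\mathcal L$ loses at most $D'+32C_0D$ vertices. ∎

### 2.10 Growing the cliques

We now prove Theorem 1.3. As in proximity search [10], we show that some available step always increases the overlap with the target.

Take $\delta=1/(8(t+2))$ and a large even $\kappa$. Let $k=\kappa\Delta$, and let $\mathcal A$ come from Proposition 2.8. The merges in Step 3 of Algorithm 1 use $D=2\theta$. By Lemma 2.10, every $\mathcal L_i$ has at most $n^{4t}$ members, each of defect at most $\theta$. So the running time is polynomial.

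Let $S$ be a clique, and suppose that $Q\in\mathcal L_i$ has $|S\setminus Q|\ge k/2$. We claim that some $Q'\in\mathcal L_{i+1}$ has $|S\cap Q'|>|S\cap Q|$.

Choose $X\subseteq S\setminus Q$ of size $k/2$. Choose $A\in\mathcal A$ with $|X\setminus A|\le\delta k$, and a clique $A^\circ\subseteq A$ missing at most $\theta$ vertices of $A$. The set $A$ may contain many vertices that conflict with $S\cap Q$. We remove them with a second member of $\mathcal A$.

Let $s=\lfloor\delta k\rfloor+\theta+1$. For $j=1,\dots,s$, let $R_j$ be a basis of

$$(S\cap Q)\setminus(R_1\cup\dots\cup R_{j-1})$$

over $A^\circ$. Their union $R$ has size at most $ts\le k/2$. So some $A'\in\mathcal A$ misses at most $\delta k$ vertices of the clique $X\cup R$. Choose a clique $A'^\circ\subseteq A'$ missing at most $\theta$ vertices of $A'$.

A vertex $v\in A^\circ\cap A'^\circ$ has fewer than $s$ non-neighbors in $R$. The $R_j$ are disjoint, so $v\in N(R_j)$ for some $j$. By the definition of a basis, $v$ is adjacent to all of $(S\cap Q)\setminus R$. Therefore

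$$(S\cap Q)\setminus R\subseteq\Gamma_{2\theta}(A\cap A').$$

The merge of $A\cap A'$ with $Q$ thus contains all but $2\delta k$ vertices of $X$, and all but $ts+2C_0\theta$ vertices of $S\cap Q$. Filtering and pruning lose another $O(\Delta)$ vertices. The overlap with $S$ increases by at least

$$k/2-(t+2)\delta k-O(\Delta)=3k/8-O(\Delta).$$

The implied constant does not depend on $\kappa$, so the increase is positive when $\kappa$ is large. This proves the claim.

The overlap can increase at most $n$ times. Hence some output $Q$ has $|S\setminus Q|<k/2=O(\Delta)$. ∎

### 2.11 Cleaning up

We finish Theorem 1.1. By Lemma 2.1(b), the probability that some clique of $G$ contains $\ell$ disjoint non-edges of $H$ is at most $n^{2\ell}p^{\ell^2/(2t)}$. For $\ell=\lceil6t\log_2n\rceil$ this is at most $n^{-\ell}$. So with high probability every clique of $G$ has defect at most $2(\ell-1)\le18t\ln n$. This is assertion 2.

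If Algorithm 2 stops at Step 1, assertion 1 holds with no error. We check that it stops there with high probability when $p<n^{-1/2}$; for one planted clique, compare [12].

The pairs of a cocktail party of order $\ell=12t$ in $G$ are non-edges of $H$. By Lemma 2.1(b), they span at least $5\ell$ other non-edges of $H$, all of which must be random edges. The probability that this happens anywhere is at most $n^{2\ell}p^{5\ell}=o(1)$. Otherwise $\mathrm{cp}(G)<12t$, and $G$ has at most $n^{24t}$ maximal cliques.

When $p\ge n^{-1/2}$, Section 2.1 shows that Theorem 1.3 applies to one run with $\Delta=O(\sqrt{np})$. Every non-edge of $G$ is a non-edge of $H$, so Step 4 deletes at most $2\theta$ vertices from each output of that run. This proves assertion 1. ∎

## 3 Cases with exact recovery or missing edges

**Proof of Corollary 1.2.** Put $g=18t\ln n$. A clique with positive margin is maximal, so at most $n^{2t}$ cliques have margin at least $C'\sqrt{np}\ge C'\ln n$. Take $C'$ large. By Hoeffding's inequality and a union bound, with high probability the following holds for every such $S$ and every $v\notin S$: at least a quarter of the non-neighbors of $v$ in $S$ remain non-neighbors in $G$. Their number then exceeds both $C\sqrt{np}$ and $g+1$.

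A listed clique $Q$ with $|S\setminus Q|\le C\sqrt{np}$ can therefore contain no vertex outside $S$. Since $Q$ is maximal in $G$, it equals $S$.

For the second statement, keep a listed $Q$ if every outside vertex has more than $g+1$ non-neighbors in $Q$ in the graph $G$. Every $S$ as above is kept.

Conversely, suppose that $Q$ is kept, and choose a maximal clique $M$ of $H$ with $|Q\setminus M|\le g$. A vertex of $M\setminus Q$ would fail the test, so $M\subseteq Q$. Also $|Q|>g+1$, so $|M|\ge2$. By hypothesis $M$ has large margin. It is then maximal in $G$, and $Q=M$. ∎

Here are some graphs to which Theorem 1.1 and Corollary 1.2 apply.

- **Bounded membership.** Plant any family of cliques in which each vertex is used at most $d$ times. Label each vertex by the set of planted cliques containing it. The pairs $u_i,v_i$ of a cocktail party have disjoint labels, while the labels of $u_i$ and $v_j$ meet for $i\ne j$. Bollobás's set-pair theorem [7] bounds the size of such a system by $\binom{2d}{d}$. Disjoint cliques are the case $d=1$.
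- **Chordal and interval graphs.** These have no induced four-cycle, so $\mathrm{cp}\le1$. A vertex may lie in many maximal cliques.
- **Axis-parallel boxes in $\mathbb R^d$.** Two pairs of a cocktail party cannot be separated along the same axis, since interval graphs have no induced four-cycle. So $\mathrm{cp}\le d$.
- **A clique attached arbitrarily to a $K_{t+1}$-free graph.** Each pair of a cocktail party has a vertex outside the clique. One such vertex from each pair gives a clique of the $K_{t+1}$-free graph, so $\mathrm{cp}\le t$.

Theorem 1.3 also allows edges of the cliques to be missing at random.

**Corollary 3.1.** *Fix $t$ and $\sigma>0$, and let $H$ be a fixed graph with $\mathrm{cp}(H)\le t$. Form $G$ by including each edge of $H$ with probability $q$ and each non-edge with probability $p<q$, independently. Suppose that $p,q$ are known and $(q-p)\sqrt{nq}\ge n^\sigma$. Put $\lambda=\sqrt{nq}/(q-p)$. Then, with high probability, a polynomial-time algorithm lists sets of defect $O_{t,\sigma}(\lambda)$ such that each clique of $H$ lies in one of them, apart from $O_{t,\sigma}(\lambda)$ vertices.*

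**Proof.** Let $B_{uv}=(q-(A_G)_{uv})/(q-p)$ off the diagonal, and zero on it. Then $\mathbb EB=F$. By (2), the first condition in (1) holds with $\Delta=\lceil C\lambda\rceil$. We may assume $\Delta\le n$, as otherwise the empty set suffices.

By (3), every $\Delta\times\Delta$ submatrix of $B-F$ has norm

$$O\big(\sqrt{\Delta\ln n}/(q-p)\big)=O\big(\Delta\, n^{-\sigma/2}\sqrt{\ln n}\big).$$

Apply Theorem 1.3 with $\varepsilon=\sigma/3$. ∎

## 4 Limits on recovery

Theorem 1.1 cannot be extended to any other hereditary class, whatever the running time.

**Proposition 4.1.** *Suppose that $\mathrm{cp}$ is unbounded on a hereditary class. For every even $n$, the class contains a graph $H$ with the following property. If $p\le1/2$ and $G=H\cup G(n,p)$, then with high probability any list of cliques of $G$ that covers each clique of $H$ up to $n/20$ vertices has at least $e^{n/40}$ members.*

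**Proof.** Let $H$ be the cocktail party of order $n/2$. With high probability, at least $n/5$ of its non-edges survive in $G$. A clique $Q$ of $G$ omits an endpoint of each.

Choose a clique $S$ of $H$ by taking a uniformly random vertex from each pair. By Hoeffding's inequality, $|S\setminus Q|\le n/20$ has probability at most $e^{-n/40}$. A union bound over the list finishes the proof. ∎

At $p=1/2$, replacing the error in Theorem 1.1 by $o(\sqrt n)$ would find a single planted clique of size $o(\sqrt n)$ in polynomial time. So the order of the error is optimal there, provided that problem is hard. We do not claim optimality for small $p$, and Section 2.11 gives error zero when $p<n^{-1/2}$.

Under the same assumption, margin cannot be replaced by size in Corollary 1.2. Take a planted clique instance on $n$ vertices with hidden set $S_0$, and add $n$ vertices adjacent to everything. The planted graph has $\mathrm{cp}=1$. The new vertices together with $S_0$ form a maximal clique of size greater than $n$ and margin $|S_0|$, and recovering it reveals $S_0$.

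## 5 Conclusion

For hereditary classes, we have determined when worst-case overlapping cliques can be listed, up to $O(\sqrt{np})$ vertices, after random edges are added with probability $p\le1/2$. It can be done in polynomial time exactly when the class has polynomially many maximal cliques. The algorithm needs neither the sizes of the cliques, nor their number, nor $p$. The related problem of covering the cliques of a *known* graph by dense sets is studied in [8].

The exponent in our running time is very large, and we have run no simulations. The following questions remain open.

1. Is there a practical algorithm when each vertex lies in at most two cliques, or when $H$ is an interval graph?
2. Does Theorem 1.3 hold under the single assumption $\|E\|\le\Delta$?
3. Can the constant $C$ in Theorem 1.1 be made arbitrarily small, as it can for one clique [2]?
4. Does the theorem survive an adversary who may delete random edges after seeing them?

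## References

[1] E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.

[2] N. Alon, M. Krivelevich and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures Algorithms* 13 (1998).

[3] S. Arora, R. Ge, S. Sachdeva and G. Schoenebeck. Finding overlapping communities in social networks: toward a rigorous approach. *EC* 2012.

[4] S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. System Sci.* 58 (1999).

[5] E. Balas and C. S. Yu. On graphs with polynomially solvable maximum-weight clique problem. *Networks* 19 (1989).

[6] J. Balogh, R. Morris and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.* 28 (2015).

[7] B. Bollobás. On generalized graphs. *Acta Math. Acad. Sci. Hungar.* 16 (1965).

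[8] R. Bourneuf, A. Crane, D. McKellips, B. D. Sullivan and S. Thomassé. Clique aggregation in hereditary graph classes. arXiv:2612.27179.

[9] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42 (1995).

[10] A. Conte and T. Uno. New polynomial delay bounds for maximal subgraph enumeration by proximity search. *STOC* 2019.

[11] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS* 2016.

[12] U. Feige and V. Grinberg. How to hide a clique? arXiv:2004.12258.

[13] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25 (2001).

[14] L. Gishboliner and A. Shapira. Efficient removal without efficient regularity. *Combinatorica* 39 (2019).

[15] A. Göbel, J. Ruff and L. Schiller. Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376.

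[16] A. F. Holmsen. Large cliques in hypergraphs with forbidden substructures. arXiv:1903.00245.

[17] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43 (2015).

[18] F. McSherry. Spectral partitioning of random graphs. *FOCS* 2001.

[19] C. S. Mukherjee, P. Peng and J. Zhang. Recovering unbalanced communities in the stochastic block model with application to clustering with a faulty oracle. arXiv:2202.08522.

[20] E. Prisner. Graphs with few cliques. In *Graph Theory, Combinatorics, and Applications*, Wiley, 1995.

[21] M. Sochinski. *Finding Planted Cliques in Erdős–Rényi Random Graphs: Improving previous methods and expanding applications.* Honors thesis, University of Colorado Boulder, 2018.

[22] S. Tsukiyama, M. Ide, H. Ariyoshi and I. Shirakawa. A new algorithm for generating all the maximal independent sets. *SIAM J. Comput.* 6 (1977).

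[23] M. Zurek and Y. Chen. Gap-free clustering: sensitivity and robustness of SDP. arXiv:2308.15642.
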